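# WHICH OPTIMAL SOLUTION OF A MATRIX GAME DOES THE SCALING SUPERGRADIENT METHOD SELECT?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scaling supergradient method of Sturm and Zhang when the dual problem is a matrix game with many optimal solutions. Zigzagging across the kinks gives the method a second objective $W$: the mean scaled length of the supergradient under an optimal primal strategy. Let the step lengths $t_k$ and barrier parameters $\mu_k$ decrease monotonically and slowly to zero, with $\mu_k/t_k\to\kappa$. The iterates converge to the analytic center of the optimal set in every game if and only if $\kappa=\infty$. If $0<\kappa<\infty$ and the optimal primal strategy is unique, every limit point is a Karush-Kuhn-Tucker point of $W$ minus $\kappa$ times the barrier on the optimal set. If $\kappa=0$ and the game is nondegenerate, every limit point is stationary for $W$ among the optimal solutions with the same support. With no barrier and Shor's step lengths, the iterates converge to an optimal solution of maximal support in every game if and only if $\sum t_k^2<\infty$.

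## 1. Introduction

Our starting point is the pair of problems

$$(\mathrm P)\quad \min_{x\in\mathcal X}\max_{1\le i\le m}f_i(x),\qquad\qquad (\mathrm D)\quad \max_{y\in S}h(y),\quad h(y):=\min_{x\in\mathcal X}y^Tf(x),$$

where $\mathcal X$ is convex and compact, the $f_i$ are convex, and $S$ is the unit simplex in $\Re^m$. Sturm and Zhang [14] solve (D) using an oracle for the inner minimization. They add the barrier $\mu\sum_i\log y_i$ to $h$ and follow supergradients in the scaling of Dikin [6], with the step lengths $t_k$ of Shor [13]. For fixed $\mu>0$ they prove that the upper limit of the barrier function values is optimal. Frenk, Sturm and Zhang [7] extended the method to general linear constraints.

To solve (D) exactly, one drives $\mu$ to zero or omits the barrier. This leads to a question that we have not found in the literature: *if (D) has many optimal solutions, which one does the method select?*

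Experience with linear programming suggests a central one. The central path ends at the analytic center of the optimal face, see Adler and Monteiro [1]. The limit points of many interior point methods are strictly complementary, see Güler and Ye [9]. The affine scaling algorithm with step fraction at most $2/3$ converges to the relative interior of the optimal face, see Tsuchiya and Muramatsu [15].

The present method behaves differently. We assume throughout that the oracle has finitely many answers, so that (D) is a matrix game. This is so, for instance, if $f$ is affine, $\mathcal X$ is a polytope and the oracle returns vertices. We show that the iterates drift along the optimal set, driven by

$$W(y)=\sum_j p_j\,\min_{\lambda\in\Re}\|Y(a^j-\lambda e)\|.$$

Here the $a^j$ are the columns of the game and $p$ is an optimal primal strategy. The function $W$ competes with the barrier, with weights $t_k$ and $\mu_k$. Theorem 1 describes the outcome for each value of $\lim\mu_k/t_k$, under the assumptions listed in the abstract. Theorem 2 gives the exact thresholds for reaching the analytic center and for strict complementarity. One consequence is that the barrier-free method with $t_k=1/(k+2)$ always converges to a solution of maximal support, whereas with $t_k=1/\sqrt{k+4}$ it can converge to an endpoint of an optimal segment.

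The closest results concern unconstrained Euclidean methods. Arora, Li and Panigrahi [3] show that a slightly perturbed normalized gradient method, on a smooth function and over finite time, tracks a flow that decreases the largest Hessian eigenvalue. Josz [10] proves that slowly diminishing normalized steps select among the minimizers, provided that a suitable auxiliary Lyapunov function is available. The idea that oscillations cause a drift on the time scale $\sum t_k^2$ comes from this line of work. In general such a drift need not have a potential, see [11]. Bolte, Pauwels and Ríos-Zertuche [5] prove that the oscillations of the subgradient method cancel on average; we compute what remains after this cancellation. What is new here is a potential in closed form for any number of kinks, together with an analysis from an arbitrary interior starting point that includes the boundary of the optimal set.

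We borrow three standard tools: the Bregman potential (see [2]), the passage to limiting curves (see [4]), and the level crossing argument of Nurminskii [12].

Our notation follows [14]. Thus $y^{(k)}$ is the $k$-th iterate, $Y=\mathrm{diag}(y)$, $e$ is the all-one vector, and $P_y$ is the orthogonal projection onto $y^\perp$. We write $e^j$ for the $j$-th unit vector and $v_I$ for a subvector. The letter $C$ denotes positive constants that may depend on the game, the starting point and the parameter sequences.

Section 2 introduces the second objective, and Section 3 proves the selection theorem. Section 4 establishes the thresholds, and Section 5 lists what remains open.

## 2. The method and its second objective

Let $x^1,\dots,x^n$ be the answers of the oracle, and let $A$ have the columns $a^j:=f(x^j)$. Then $h(y)=\min_j y^Ta^j$. Adding a constant to all entries of $A$ will not affect the iterates, so we assume $\max_S h=0$. With $S_n$ the unit simplex in $\Re^n$, the optimal sets of the two players are

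$$F:=\{y\in S: A^Ty\ge0\},\qquad M:=\{p\in S_n: Ap\le 0\}.$$

Let $B$ be the union of the supports of the points of $F$, and let $Z$ be its complement. Let $J$ be the union of the supports of the points of $M$. Complementary slackness gives $(Ap)_B=0$ for $p\in M$, and $y^Ta^j=0$ for $y\in F$, $j\in J$. The *analytic center* $y^c$ is the maximizer of $\sum_{i\in B}\log y_i$ over $F$.

By the strict complementarity theorem of Goldman and Tucker [8], there is $\hat z\in F$ with support $B$ and $\hat z^Ta^j>0$ for all $j\notin J$. Likewise, some $p\in M$ has $(Ap)_Z<0$. Let $p^c$ maximize $\sum_{i\in Z}\log(-(Ap)_i)$ over $M$, and put $\gamma:=-Ap^c$. Then $\gamma_B=0$, $\gamma_Z>0$, and

$$h(y)\le-\gamma^Ty\qquad(y\in S).\tag{1}$$

The method starts at any positive $y^{(0)}\in S$. At $y=y^{(k)}$ the oracle returns a column $a^{j_k}$ with $y^Ta^{j_k}=h(y)$. Put

$$s^{(k)}:=Y^{-1}e,\quad g^{(k)}:=a^{j_k}+\mu_ks^{(k)},\quad \lambda_k:=\frac{y^TYg^{(k)}}{\|y\|^2},\quad b^{(k)}:=g^{(k)}-\lambda_ke,$$

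so that $P_yYg^{(k)}=Yb^{(k)}$. The step is

$$y^{(k+1)}:=y+t_kYd^{(k)},\qquad d^{(k)}:=Yb^{(k)}/\|Yb^{(k)}\|.$$

With $\eta_k:=t_k/\|Yb^{(k)}\|$ we have $t_kd^{(k)}=\eta_kYb^{(k)}$. If $b^{(k)}=0$, we set $d^{(k)}:=0$ and $\eta_k:=t_k$. We always assume that

$$0<t_k\le\tfrac12,\qquad t_k\to0,\qquad \sum t_k=\infty,\qquad \mu_k\ge\mu_{k+1}\ge 0,\qquad \mu_k\to0.\tag{2}$$

The scaled length of column $j$ at $y\in S$ is

$$N_j(y):=\|P_yYa^j\|=\min_\lambda\|Y(a^j-\lambda e)\|,$$

and we denote the minimizing $\lambda$ by $\ell_j(y)$. Observe that $N_j(y)=0$ exactly when $a^j$ is constant on the support of $y$. Where $N_j$ is positive it is analytic, and

$$\nabla_iN_j(y)=y_i\,(a^j_i-\ell_j(y))^2/N_j(y).$$

Where it vanishes we put $\nabla N_j(y):=0$. This is the correct derivative along the smallest face of $S$ containing $y$.

Everything rests on writing the step in the reciprocal coordinates $s$. Define

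$$r^{(k)}_i:=\frac{b_i^{(k)}d_i^{(k)}}{1+t_kd_i^{(k)}},\qquad G:=\max_{j,i,l}\,(a^j_i-a^j_l).$$

**Lemma 1** *The sequences $\mu_ks^{(k)}$, $b^{(k)}$ and $r^{(k)}$ are bounded, and $\eta_k\ge t_k/C$. Moreover,*

$$s^{(k+1)}-s^{(k)}=-\eta_ka^{j_k}+\eta_k\lambda_ke+\eta_k(t_kr^{(k)}-\mu_ks^{(k)}),\qquad 0\le\eta_kt_kr^{(k)}\le2t_k^2s^{(k)}.\tag{3}$$

*Suppose that $y^{(k)}\to\bar y$ and $j_k=j$ along a subsequence. Then $r_i^{(k)}\to\nabla_iN_j(\bar y)$ along it for all $i\in\operatorname{supp}\bar y$, and for all $i$ if $N_j(\bar y)>0$.*

PROOF. We drop the index $k$. Since $\lambda=\ell_j(y)+\mu/\|y\|^2$, we have $b_i\ge\mu s_i-G-m\mu_0$. So $s_i$ does not increase if $\mu s_i\ge G+m\mu_0$, and in any case it at most doubles. As $\mu_k$ is nonincreasing, $\mu s$ is bounded. The bounds on $b$, $r$ and $\eta$ follow.

Relation (3) follows from $td_is_i=\eta b_i$ and

$$\frac{s_i}{1+td_i}=s_i-td_is_i+\frac{t^2d_i^2s_i}{1+td_i}.$$

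Along the subsequence, $Yb=P_yYa^j+\mu P_ye$ tends to $\bar Y(a^j-\ell_j(\bar y)e)$. If $N_j(\bar y)>0$, pass to the limit in $r_i=y_ib_i^2/(\|Yb\|(1+td_i))$, using the boundedness of $b$ for $i\notin\operatorname{supp}\bar y$. If $N_j(\bar y)=0$, then $|r_i|\le2|b_i|\to0$ on $\operatorname{supp}\bar y$. □

Relation (3) suggests the following picture. Near $F$ the large terms $\eta_ka^{j_k}$ have to cancel, so the columns occur in the proportions of some $p\in M$. What is left is the gradient of $t_kW_p-\mu_k\sum\log y_i$, where

$$W_p(y):=\sum_{j}p_jN_j(y).$$

To turn this picture into a theorem, we call the parameters *slow* if, in addition to (2):

- $t_k$ is nonincreasing and $\mu_k/t_k\to\kappa\in[0,\infty]$;
- if $\kappa=0$, then $\sum t_k^2=\infty$;
- if $\kappa>0$, then $1/\mu_{k+1}-1/\mu_k\le Ct_k$.

If $t_k$ and $\mu_k$ are proportional to $(k+1)^{-\alpha}$ and $(k+1)^{-\alpha'}$ with $\alpha,\alpha'>0$, this means $\alpha+\min\{\alpha,\alpha'\}\le1$. For $\kappa>0$ the last condition gives

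$$\log(\mu_k/\mu_{k+1})\le Ct_k\mu_k.\tag{4}$$

Hence, with $\sigma_k:=t_k+\mu_k$, slow parameters always satisfy $\sum t_k\sigma_k=\infty$. Put $\beta:=\lim\mu_k/\sigma_k=\kappa/(1+\kappa)$, and define

$$V_p(y):=(1-\beta)W_p(y)-\beta\sum_{i\in B}\log y_i,$$

omitting the last term if $\beta=0$. A point $\bar y\in F$ with $V_p(\bar y)<\infty$ is *stationary* if

$$\nabla V_p(\bar y)^T(z-\bar y)\ge0\quad\text{for all }z\in F\text{ with }\operatorname{supp}z\subseteq\operatorname{supp}\bar y.\tag{5}$$

If (5) holds for all $z\in F$, then $\bar y$ is a Karush-Kuhn-Tucker (KKT) point for minimizing $V_p$ over $F$. For $\kappa>0$ the two notions coincide.

We call $\bar y\in F$ *regular* if the system $(Ap)_{\operatorname{supp}\bar y}=0$ has only one solution $p\in S_n$. This implies $M=\{p\}$. Conversely, if $M=\{p\}$, then every point of $F$ with support $B$ is regular. Indeed, $(Ap)_Z<0$, so $(1-\epsilon)p+\epsilon p'\in M$ for every solution $p'$ and small $\epsilon>0$. The game is *nondegenerate* if all points of $F$ are regular.

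**Lemma 2** *Let $\bar y$ be regular with support $I$. Let $\omega\in\Re^n$ be nonnegative outside $J$, with $\omega_j=0$ whenever $\bar y^Ta^j>0$. If $(A\omega-\Lambda e)_I=0$, then $\Lambda=0$ and $\omega$ is a multiple of $p$. In particular, for all $\Lambda\in\Re$ and all $\omega$ supported in $J$,*

$$\|\omega-(e^T\omega)p\|+|\Lambda|\le C\,\|(A\omega-\Lambda e)_I\|.\tag{6}$$

PROOF. We have $\Lambda=\bar y^TA\omega=0$. For small $\epsilon>0$, the vector $p+\epsilon\omega$ is nonnegative and nonzero. Its normalization solves the system that defines regularity, and hence equals $p$. Both sides of (6) are seminorms in $(\omega,\Lambda)$, and we have shown that the left one vanishes when the right one does. □

## 3. Convergence analysis

For $z\in S$, let $\Phi_z(y):=\sum_i(z_i/y_i+\log y_i)$. From (3) and $\sum_i\log(1+t_kd_i^{(k)})\le\eta_k(y^{(k)})^Tb^{(k)}$ we obtain

$$\Phi_z(y^{(k+1)})-\Phi_z(y^{(k)})\le-\eta_k\left[z^Ta^{j_k}-h(y^{(k)})+\mu_k(z^Ts^{(k)}-m)-t_kz^Tr^{(k)}\right].\tag{7}$$

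We first check that the iterates approach $F$. Only (2) is needed for this.

**Lemma 3** *All limit points of $\{y^{(k)}\}$ belong to $F$.*

PROOF. For positive $z$ the function $\Phi_z$ is bounded below, and the bracket in (7) is at least $h(z)-h(y^{(k)})-o(1)$. Since $\sum\eta_k=\infty$, we get $\limsup h(y^{(k)})\ge h(z)$. Hence $\limsup h(y^{(k)})=0$.

Suppose that $\liminf h(y^{(k)})<c'<c<0$. We may choose $c$ different from the maximum of $h$ over every face of $S$. There are $k_\nu<l_\nu$ with $k_\nu\to\infty$ such that

$$h(y^{(k_\nu)})\ge c>h(y^{(q)})\quad(k_\nu<q\le l_\nu),\qquad h(y^{(l_\nu)})\le c'.$$

Give step $q$ the duration $\eta_q$, and interpolate linearly from $k_\nu$ to $l_\nu$. The velocity during step $q$ is $YP_yYa^{j_q}+O(\mu_q)$, with $y=y^{(q)}$. The curves are therefore uniformly Lipschitz, and they are all defined on some fixed interval $[0,T]$, $T>0$.

Along a subsequence they converge uniformly to a curve $y(\tau)$, and the step functions $e^{j_q}$ converge weakly in $L_2$ to a function $\pi(\tau)\in S_n$. Almost everywhere, $\dot y=YP_yYA\pi$ and $\pi$ is supported on the columns with $y^Ta^j=h(y)$. For such a column the nonnegative function $y^Ta^j-h(y)$ vanishes, so its derivative is zero. Thus

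$$\tfrac{d}{d\tau}h(y)=(A\pi)^T\dot y=\|P_yYA\pi\|^2.$$

However, $h(y(0))=c\ge h(y(\tau))$. So $h(y)\equiv c$, and at almost every time the supergradient $A\pi$ is constant on $\operatorname{supp}y$. Then $c$ is the maximum of $h$ over a face of $S$, a contradiction. □

For the rest of this section the parameters are slow.

**Lemma 4** *If $\kappa>0$, then $s_B^{(k)}$ is bounded. Hence all limit points have support $B$.*

PROOF. Consider

$$\Psi_k:=\Phi_{\hat z}(y^{(k)})-|Z|\log\mu_k=\sum_{i\in B}(\hat z_is_i^{(k)}-\log s_i^{(k)})+\sum_{i\in Z}\log\frac{y_i^{(k)}}{\mu_k}.$$

The last sum is bounded below by Lemma 1. So an upper bound on $\Psi_k$ gives one on $s^{(k)}_B$.

Put $U_k:=\hat z^Ts^{(k)}+\gamma^Ty^{(k)}/\mu_k$. Since $\gamma_Z>0$, we have $\Psi_k\le U_k+C$. Using (1), (4), (7) and $t_k\le C\mu_k$, we find

$$\Psi_{k+1}-\Psi_k\le-\eta_k\mu_k(U_k-C).$$

Thus $\Psi_k$ does not increase when it exceeds a certain constant. When it is below that constant, $\Psi_{k+1}$ is bounded too, because each $y_i$ and $\mu$ change by a bounded factor in one step. □

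We shall use summation by parts in the form

$$\sum_{q=k}^{l-1}\sigma_q(s^{(q+1)}-s^{(q)})=\sigma_{l-1}s^{(l)}-\sigma_ks^{(k)}+\sum_{q=k+1}^{l-1}(\sigma_{q-1}-\sigma_q)s^{(q)}.\tag{8}$$

As $\sigma_q$ is nonincreasing, this vector is at least $-\sigma_ks^{(k)}$. It is $O(\sigma_k)$ in the coordinates where $s^{(q)}$ stays bounded.

We distinguish three cases:

(a) $\kappa=\infty$;

(b) $0<\kappa<\infty$ and $M=\{p\}$;

(c) $\kappa=0$ and the game is nondegenerate.

In each case $V_p$ is a single function, which we call $V$. In cases (b) and (c) all limit points are regular. The next lemma is the main step.

**Lemma 5** *Assume (a), (b) or (c). Let $y^{(k_\nu)}\to\bar y$, where $\bar y$ is not stationary, and let $\epsilon>0$. Along a subsequence there are $l_\nu\ge k_\nu$ such that $\|y^{(q)}-\bar y\|\le\epsilon$ for $k_\nu\le q\le l_\nu$, and $y^{(l_\nu)}\to\tilde y$ with $V(\tilde y)<V(\bar y)$.*

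PROOF. Let $I:=\operatorname{supp}\bar y$, and reduce $\epsilon$ so that $\bar y_I\ge2\epsilon e_I$. Put $\chi_q:=1$ if $j_q\in J$, and $\chi_q:=0$ otherwise. Define

$$c_q:=\begin{cases}\eta_q\sigma_q&\text{if }\chi_q=1,\\ \eta_q&\text{if }\chi_q=0,\end{cases}\qquad w^{(q)}:=\begin{cases}(t_qr^{(q)}-\mu_qs^{(q)})/\sigma_q&\text{if }\chi_q=1,\\ -a^{j_q}+t_qr^{(q)}-\mu_qs^{(q)}&\text{if }\chi_q=0.\end{cases}$$

Then (3) becomes

$$s^{(q+1)}-s^{(q)}=-\chi_q\eta_qa^{j_q}+\eta_q\lambda_qe+c_qw^{(q)}.\tag{9}$$

Start a clock at step $k_\nu$, and give step $q$ the duration $c_q$. Note that $\sum c_q=\infty$. Let $y_\nu,s_\nu,w_\nu,\pi_\nu$ be the right-continuous step functions that equal $y^{(q)},s^{(q)},w^{(q)},e^{j_q}$ during step $q$.

Let $T_\nu$ be the smaller of $1$ and the first time at which $\|y_\nu-\bar y\|>\epsilon/2$. Let $l_\nu$ be the step running at time $T_\nu$. For large $\nu$, the iterates from $k_\nu$ to $l_\nu$ are within $\epsilon$ of $\bar y$. So $(s_\nu)_I$ and $(w_\nu)_I$ are uniformly bounded on $[0,T_\nu]$.

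*Step 1: the coordinates of $y_\nu$ outside $I$ tend to zero uniformly on $[0,T_\nu]$.*

In cases (a) and (b) we have $I=B$, and Lemma 3 applies. In case (c), sum (9) from $k$ to $l-1$, where $k_\nu\le k\le l\le l_\nu$. This gives

$$s^{(l)}-s^{(k)}=-A\omega+\Lambda e+\sum c_qw^{(q)},$$

with $\omega\ge0$ supported in $J$ and $\sum c_q\le1$. It follows that $(A\omega-\Lambda e)_I$ is bounded. By (6) and $Ap\le0$,

$$-A\omega+\Lambda e=-(e^T\omega)Ap+O(1)\ge-Ce.$$

Moreover, $w^{(q)}_i\ge-C-\delta_\nu s_i^{(q)}$, where $\delta_\nu:=\sup_{q\ge k_\nu}\mu_q/\sigma_q\to0$. Given $i\notin I$ and $l$, choose $k\in[k_\nu,l]$ to maximize $s_i^{(k)}$. Then

$$s_i^{(l)}\ge(1-\delta_\nu)s_i^{(k)}-C\ge(1-\delta_\nu)s_i^{(k_\nu)}-C\to\infty.$$

*Step 2: there is a limiting curve in $F$.*

Let

$$E:=\{v\in\Re^m:\ \operatorname{supp}v\subseteq I,\ e^Tv=0,\ v^Ta^j=0\text{ for }j\in J\}.$$

For $v\in E$ and $0\le\tau'\le\tau''\le T_\nu$, relation (9) gives

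$$v^T(s_\nu(\tau'')-s_\nu(\tau'))=\int_{\tau'}^{\tau''}v^Tw_\nu\,d\tau+o(1).\tag{10}$$

The error is uniform in $\tau',\tau''$. It comes from at most two incomplete steps, and a whole step changes $s_I$ by $O(t_q)$.

Suppose that $y_\nu(\tau_\nu')\to y'$, $y_\nu(\tau''_\nu)\to y''$ and $\tau''_\nu-\tau_\nu'\to\delta$ along a subsequence. By Lemma 3 and Step 1, the points $y'$ and $y''$ lie in $F$ and have support $I$. So $v:=y''-y'\in E$, and (10) yields

$$\|v\|^2\le\sum_{i\in I}\frac{v_i^2}{y_i'y_i''}=-\sum_{i\in I}v_i\Big(\frac1{y_i''}-\frac1{y_i'}\Big)\le C\delta\|v\|.$$

Thus the functions $y_\nu$ are asymptotically Lipschitz with a common constant. Along a subsequence, $T_\nu\to T>0$, and the Arzelà-Ascoli argument shows that $y_\nu$ converges uniformly to a Lipschitz curve $y(\tau)\in F$, $0\le\tau\le T$. All points of this curve have support $I$. Also $y(0)=\bar y$ and $y^{(l_\nu)}\to\tilde y:=y(T)$.

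We may assume that $\pi_\nu$ converges weakly to a function $\pi(\tau)\in S_n$. Almost everywhere, $\pi_j>0$ implies $y^Ta^j=0$. Put $\rho:=\sum_{j\in J}\pi_j$.

*Step 3: in cases (b) and (c), $\pi_J=\rho\,p_J$ almost everywhere.*

Multiply (9) by $\sigma_q$ and sum over the steps in $[\tau',\tau'']$, counting incomplete steps fractionally. On $I$, the left side is $O(\sigma_{k_\nu})$ by (8). The sum of the terms $\sigma_qc_qw_I^{(q)}$ is $O(\sigma_{k_\nu})$ as well. Since $\chi_q\eta_q\sigma_q=\chi_qc_q$, we obtain

$$(A\theta_\nu-\Lambda_\nu e)_I\to0$$

for some numbers $\Lambda_\nu$. Here $\theta_\nu$ equals $\int_{\tau'}^{\tau''}\pi_\nu\,d\tau$ on $J$ and zero elsewhere. By (6), the integral of $\pi_J-\rho p_J$ over every interval is zero.

*Step 4: $V$ decreases along the curve.*

Let $s_i(\tau):=1/y_i(\tau)$ for $i\in I$, and let $j$ be the column in use at time $\tau$. By Lemma 1, in the coordinates $I$, the vector $w_\nu(\tau)$ differs uniformly by $o(1)$ from

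$$(1-\beta)\nabla N_j(y(\tau))-\beta s(\tau)\quad\text{if }j\in J,\qquad\qquad -a^j\quad\text{if }j\notin J.$$

Pass to the limit in (10), using Step 3 when $\beta<1$. For almost every $\tau$ and all $v\in E$,

$$-\sum_{i\in I}\frac{v_i\dot y_i}{y_i^2}=\rho\,\nabla V(y)^Tv-\sum_{j\notin J}\pi_j\,v^Ta^j.\tag{11}$$

Take $v=\dot y(\tau)\in E$. If $\pi_j>0$, the nonnegative function $y^Ta^j$ vanishes at $\tau$, so $\dot y^Ta^j=0$. Hence

$$\rho\,\frac{d}{d\tau}V(y)=-\sum_{i\in I}(\dot y_i/y_i)^2.$$

Since $0\le\rho\le1$, it follows that $\frac d{d\tau}V(y)\le-\|\dot y\|^2$ almost everywhere. So $V(\tilde y)<V(\bar y)$ unless the curve is constant.

Suppose that it is constant. Then (11) gives, at almost every time,

$$\rho\,\nabla V(\bar y)^T(z-\bar y)=\sum_{j\notin J}\pi_j\,z^Ta^j\ge0$$

for all $z\in F$ with $\operatorname{supp}z\subseteq I$. As $\bar y$ is not stationary, $\rho=0$. In cases (a) and (b) this is impossible, since the right side is then positive for $z=\hat z$. In case (c), relation (11) shows that $\sum_{j\notin J}\pi_ja^j$ is orthogonal to $E$. On $I$ it is therefore a linear combination of $e$ and the columns in $J$. This contradicts Lemma 2, because $\sum_{j\notin J}\pi_j=1$. □

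For a convergent sequence, no assumption on the game is needed.

**Lemma 6** *If $y^{(k)}\to\bar y$, then $\bar y$ is stationary for $V_p$ for some $p\in M$. If moreover $N_j(\bar y)>0$ for all $j\in J$, then (5) holds for all $z\in F$.*

PROOF. Let $I:=\operatorname{supp}\bar y$. From some index $k$ on, all returned columns satisfy $\bar y^Ta^{j_q}=0$. Put $\Theta_l:=\sum_{q=k}^{l-1}\eta_q\sigma_q$, so that $\Theta_l\to\infty$. Choose a subsequence along which

$$\Theta_l^{-1}\sum_{q=k}^{l-1}\eta_q\sigma_qe^{j_q}\to p.$$

Multiply (3) by $\sigma_q$, sum, and divide by $\Theta_l$. By (8) and the boundedness of $r^{(q)}$, there is a number $\bar\lambda$ with $Ap\le\bar\lambda e$, and equality holds on $I$. Then $\bar\lambda=\bar y^TAp=0$, so $p\in M$.

Let $z\in F$ and $v:=z-\bar y$. We have $v^Ta^{j_q}\ge0$, and $v^Ts^{(l)}\ge-\bar y^Ts^{(l)}\ge-C$. Summing (3) therefore gives

$$-C\le\sum_{q=k}^{l-1}\eta_q\sigma_q\Big[\frac{t_q}{\sigma_q}v^Tr^{(q)}-\frac{\mu_q}{\sigma_q}v^Ts^{(q)}\Big].$$

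Divide by $\Theta_l$. If $\operatorname{supp}z\subseteq I$, then Lemma 1 shows that the right side tends to $\nabla V_p(\bar y)^Tv$.

If $\operatorname{supp}z\not\subseteq I$, then $\kappa=0$ by Lemma 4, and the second term in the bracket is at most $C\mu_q/\sigma_q\to0$. Under the additional assumption, Lemma 1 applies to all coordinates for the columns in $J$. The other columns have limiting weight zero, and the conclusion follows again. □

**Lemma 7** *If $3G/4<\kappa<\infty$, then $V_p$ is strictly convex on the points of $F$ with support $B$.*

PROOF. Fix such a point $y$, a vector $v\ne0$ supported in $B$, and a column $a$ with scaled length $N>0$. Put $d:=P_yYa/N$, $u:=y/\|y\|$ and $w_i:=d_iv_i$. The vectors $d$ and $u$ are orthonormal.

The squared scaled length at $y+\epsilon Yv$ is the minimum over $\lambda$ of

$$Q(\epsilon,\lambda)=\sum_i y_i^2(1+\epsilon v_i)^2(a_i-\lambda)^2.$$

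At $\epsilon=0$ and the minimizing $\lambda$,

$$Q_\epsilon=2N^2d^Tw,\quad Q_{\epsilon\epsilon}=2N^2\|w\|^2,\quad Q_{\epsilon\lambda}=-4Ny^Tw,\quad Q_{\lambda\lambda}=2\|y\|^2.$$

From $(N^2)''=Q_{\epsilon\epsilon}-Q_{\epsilon\lambda}^2/Q_{\lambda\lambda}$ and Bessel's inequality,

$$N''=N\big[\|w\|^2-(d^Tw)^2-4(u^Tw)^2\big]\ge-3N(u^Tw)^2.$$

The numbers $u_id_i$ sum to zero, and their absolute values sum to at most one. So $\sum_i u_i^2d_i^2\le\frac12$, and $(u^Tw)^2\le\frac12\|v\|^2$. Also $N\le G/2$, whence $N''\ge-\frac34G\|v\|^2$.

Columns with $N=0$ contribute nothing, and the second derivative of $-\kappa\sum_{i\in B}\log y_i$ is $\kappa\|v\|^2$. □

We can now state the main result.

**Theorem 1** *Let the parameters be slow, with $\mu_k/t_k\to\kappa$.*

*(a) If $\kappa=\infty$, then $y^{(k)}\to y^c$.*

*(b) Let $0<\kappa<\infty$ and $M=\{p\}$. Then $V_p(y^{(k)})$ converges, and every limit point is a KKT point of*

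$$\min_{y\in F}\ \Big\{W_p(y)-\kappa\sum_{i\in B}\log y_i\Big\}.$$

*If $\kappa>3G/4$, the iterates converge to the unique solution of this problem.*

*(c) Let $\kappa=0$, and let the game be nondegenerate. Then $W_p(y^{(k)})$ converges, and every limit point is stationary. If the iterates converge, their limit is a KKT point of $\min_{y\in F}W_p(y)$.*

*In (b) and (c), the iterates converge whenever there are finitely many stationary points. In every game, if the iterates converge, their limit is stationary for $V_p$ for some $p\in M$.*

PROOF. Assume (a), (b) or (c). On the relative interior of each face of $F$ where $V$ is finite, $V$ is smooth, and stationary points are critical points of its restriction. By Sard's theorem, the values of $V$ at stationary points form a null set.

Suppose that $\liminf V(y^{(k)})<c<c'<\limsup V(y^{(k)})$, where $c$ is not such a value. There are $k_\nu<k'_\nu$ with $k_\nu\to\infty$ and

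$$V(y^{(k_\nu)})\le c<V(y^{(q)})\quad(k_\nu<q\le k_\nu'),\qquad V(y^{(k'_\nu)})\ge c'.$$

We may assume that $y^{(k_\nu)}\to\bar y$. Then $V(\bar y)=c$, so $\bar y$ is not stationary. Apply Lemma 5 with $\epsilon$ so small that $V<c'$ within distance $\epsilon$ of $\bar y$. Then $l_\nu<k'_\nu$, and hence $V(\tilde y)\ge c$. This contradicts the lemma.

So $V(y^{(k)})$ converges, and $V$ is constant on the set of limit points. By Lemma 5 again, all limit points are stationary. The set of limit points is connected because $\|y^{(k+1)}-y^{(k)}\|\to0$, so it is a single point if it is finite. In case (a) the only stationary point is $y^c$. The last claim in (b) follows from Lemma 7.

Now let $y^{(k)}\to\bar y$ in case (c). If $p$ is a unit vector, then $W_p=0$ on $F$, and every point of $F$ is a minimizer. Otherwise $N_j(\bar y)>0$ for all $j\in J$: if not, $a^j$ would vanish on $\operatorname{supp}\bar y$, and regularity would give $p=e^j$. Lemma 6 then yields the KKT condition. It also proves the final statement of the theorem. □

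## 4. Two sharp thresholds

The drift is already visible in the problem

$$\min_{|x|\le1}\ \max\{x,\,2x,\,-2x\}.\tag{12}$$

Here $A=(a,-a)$ with $a=(1,2,-2)^T$. The game is nondegenerate, with $p=(\frac12,\frac12)^T$ and $B=\{1,2,3\}$. The set $F$ is the segment

$$y(u)=\Big(\frac{2-4u}3,\ u,\ \frac{1+u}3\Big)^T,\qquad0\le u\le\tfrac12,$$

and $y^c$ corresponds to $u=(\sqrt7-1)/6$. Both columns have the same scaled length, so $W(u):=W_p(y(u))$ satisfies

$$W(u)^2=\frac{\sum_{i<l}y_i^2y_l^2(a_i-a_l)^2}{\|y\|^2}=\frac{4(1-2u+2u^2+8u^3+12u^4)}{5-14u+26u^2}.$$

Differentiation gives

$$(W^2)'=\frac{16\,\big[(1-4u)^2+u^2(20-74u^2)+4u^3+156u^5\big]}{(5-14u+26u^2)^2}>0\qquad(0\le u\le\tfrac12).\tag{13}$$

The next two lemmas concern the method without a barrier. They do not require monotone step lengths.

**Lemma 8** *Let $\mu_k=0$ for all $k$, and let $\sum t_k^2=\infty$. In problem (12), from every starting point,*

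$$y^{(k)}\to(\tfrac23,0,\tfrac13)^T\qquad\text{and}\qquad y_2^{(k)}\sum_{q<k}t_q^2\to\tfrac52.$$

PROOF. The vector $v:=(-4,3,1)^T=3y'(u)$ is orthogonal to $a$ and $e$. So (3) gives $v^T(s^{(k+1)}-s^{(k)})=\eta_kt_kv^Tr^{(k)}$. By Lemma 1, along any subsequence with $y^{(k)}\to y(u)$,

$$t_k^{-2}\,v^T(s^{(k+1)}-s^{(k)})\to3W'(u)/W(u).$$

By Lemma 3 and (13), the left side is bounded below by a positive constant for large $k$. Hence $-4s_1^{(k)}+3s_2^{(k)}+s_3^{(k)}\to\infty$. As $y_3\ge\frac13$ on $F$, we conclude that $s_2^{(k)}\to\infty$, so $y^{(k)}\to y(0)$. The rate follows from $3W'(0)/W(0)=6/5$. □

**Lemma 9** *Let $\mu_k=0$ for all $k$, and let $\sum t_k^2<\infty$. In every game, the iterates converge to a point of $F$ with support $B$.*

PROOF. After dropping finitely many steps, we may assume $\sum t_k^2\le\frac14$. Put $D_k:=\sum_{q<k}\eta_q\hat z^Ta^{j_q}\ge0$. Fix $K$, and let

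$$L:=\max_{k\le K}\,(\hat z^Ts^{(k)}+D_k)\ge1.$$

We shall bound $L$ independently of $K$. The key estimate is

$$\sum_{i\in Z}\log s_i^{(k)}+\sum_{q<k}\eta_qh(y^{(q)})\le|Z|\log L+C\qquad(k\le K).\tag{14}$$

It is trivial if $Z$ is empty, so assume otherwise. The optimality condition for $p^c$ states that $-\sum_{i\in Z}(Ap)_i/\gamma_i\le|Z|$ for all $p\in M$. Dualizing the constraints $Ap\le0$ of this linear program, we obtain $\xi\ge0$ with

$$\xi_i\ge\frac1{|Z|\gamma_i}\quad(i\in Z),\qquad\xi^Ta^j\ge-1\quad(1\le j\le n).$$

Put $R_k:=\xi^Ts^{(k)}$. Then $s_i^{(k)}\le CR_k$ for $i\in Z$. By (1) and the Cauchy-Schwarz inequality, $h(y^{(k)})\le-|Z|/R_k$.

Multiplying (3) by $\hat z$ and summing shows that $\sum_{q<k}\eta_q\lambda_q\le L$ for $k\le K$. Multiplying it by $\xi$ and summing then gives

$$R_k\le\tilde R_k:=R_0+(e^T\xi)L+\sum_{q<k}(\eta_q+2t_q^2R_q).$$

Hence $\tilde R_{k+1}\le\tilde R_k(1+\eta_k/R_k+2t_k^2)$, and

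$$\log R_k\le\log L+C+\sum_{q<k}\eta_q/R_q.$$

This proves (14).

Now sum (7) with $z=\hat z$. Use (14), the inequality in (3), and $s_i^{(k)}\le L/\hat z_i$ for $i\in B$. The result is

$$\hat z^Ts^{(k)}+D_k\le C+m\log L+L/2\qquad(k\le K).$$

Therefore $L$ is bounded independently of $K$. So $s_B^{(k)}$ is bounded, and the sum of $\eta_k$ over the steps with $j_k\notin J$ is finite.

Let $y'$ and $y''$ be limit points. They lie in $F$ and have support $B$. The vector $v:=y''-y'$ is orthogonal to $e$ and to the columns in $J$. By (3), the increments of $v^Ts^{(k)}$ are summable, so this sequence converges. Comparing its limits along the two subsequences gives $\sum_{i\in B}v_i^2/(y_i'y_i'')=0$. Hence $y'=y''$. □

By (13), the analytic center of problem (12) is not stationary for any finite $\kappa$. Theorem 1 shows that it is then not even a limit point. Together with Lemmas 8 and 9, this proves our second theorem.

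**Theorem 2** *(i) For slow parameters, the iterates converge to the analytic center in every game if and only if $\mu_k/t_k\to\infty$.*

*(ii) Let $\mu_k=0$ for all $k$, and assume (2). The iterates converge to an optimal solution of maximal support in every game if and only if $\sum t_k^2<\infty$.*

*When the condition in (i) or (ii) fails, problem (12) is a counterexample from every starting point.*

## 5. Concluding remarks

For matrix games, the step length acts as a second regularization parameter of the scaling supergradient method. The effect is due to the scaling, since the unscaled lengths $\|P_ea^j\|$ do not depend on $y$. A path-following version that should end at the analytic center must let the steps shrink faster than the barrier parameter. Keeping the two proportional is not enough.

Several questions remain open. If $\kappa<\infty$ and the optimal primal strategy is not unique, or if $\kappa=0$ and the game is degenerate, Theorem 1 describes the limit only when it exists. With several optimal strategies, the proportions in which the columns occur may depend on the fine structure of the zigzagging, and we do not know whether the iterates can circle in $F$ forever. In cases (b) and (c) we have not proved convergence of the whole sequence when there are infinitely many stationary points, nor that a limit must be a local minimizer. Finally, our proofs use that the oracle has finitely many answers. It would be interesting to know what replaces $W$ for general convex functions $f_i$.
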